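# Tight Rademacher Complexity Bounds for Well-Conditioned Normalization Networks with Application to Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study networks of width $H\ge8$ and depth $D$ whose only nonlinearity is normalization onto the unit sphere. Every affine layer has condition number, bias included, at most a fixed $\kappa>1$, which may be arbitrarily close to 1. For $N$ uniformly distributed inputs, and with constants depending only on $\kappa$, we show that the Rademacher complexity has order (1) $\min\{1,\kappa^D\sqrt{H/N}\}$ when $C\le D\le\frac12\log_\kappa H$; and (2) $\min\{1,HD/\sqrt N\}$ when $D\ge C\log H$. Between these regimes our bounds differ by a factor $O(\log H)$. The upper bounds hold for every distribution on the sphere. Rate (2) is also tight for single-head post-norm Transformer encoders of depth at least $C\log H$, at any sequence length and under any fixed bound $0<\omega\le1/4$ on the weight and bias norms.

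## 1 Introduction

Norm-based generalization bounds usually contain a product of layer norms (Neyshabur et al., 2015; Golowich et al., 2018). A normalization layer (Ba et al., 2016) discards the scale of its input, so one may hope that it also discards the complexity accumulated before it.

Shilton et al. (2025) make this hope precise. For unit-norm inputs, their Theorem 4 gives a bound independent of every layer before the last normalization. In particular, if that normalization is followed by a unit-norm linear readout, it gives
$$\mathcal R_N\le 1/\sqrt N.\tag{1}$$
The proof (their Appendix F) uses $\mathbb E\epsilon_k\epsilon_l=\delta_{k,l}$ inside a supremum over weights. This step is invalid, because the maximizing weights depend on the signs. Their width-independent bound for ReLU networks also conflicts with the lower bound of Vardi et al. (2022).

This leaves two questions. What is the correct replacement for (1)? And is depth-independence recovered if no normalization ever has to amplify its input appreciably? Our contributions are:

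1. **Packing on uniform inputs (Theorem 1):** At depth $D\ge C\log H$, nearly isometric normalization networks contain $2^{cH^2D^2}$ functions at constant $L^2$ distance from each other. Each parameter thus carries order $D$ bits, although each layer computes just one nonlinear scalar.

2. **Matching complexity bounds (Theorems 3 and 4):** For fixed $\kappa>1$ and $H\ge8$,
$$\mathcal R_N\asymp\begin{cases}\min\{1,\ \kappa^D\sqrt{H/N}\}&\text{if }C\le D\le\frac12\log_\kappa H,\\ \min\{1,\ HD/\sqrt N\}&\text{if }D\ge C\log H.\end{cases}\tag{2}$$

3. **Transformers (Corollary 5):** The second rate is the true complexity of sufficiently deep post-norm encoders with small weights. It is attained with attention switched off and affine feedforward branches.

The closest earlier lower bound that we know is due to Ni et al. (2024). They show that width-3 networks with $D$ LayerNorms and unconstrained weights have VC dimension at least $D+2$. Lower bounds of the form parameters $\times$ depth are known for ReLU networks (Bartlett et al., 1998, 2019), and for hard-attention Transformers without normalization (Yang et al., 2026). These extract bits from unconstrained weights on specially designed inputs, a method also used by Koiran & Sontag (1997).

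We keep their idea of storing many bits per weight, but must work with random inputs and invertible, well-conditioned layers. Our decoder creates oscillations by iteration, as in Telgarsky (2016), using a perturbed angle-doubling map modeled on the solenoid of Smale (1967). The upper bound in the second line of (2) is standard parameter covering (Long & Sedghi, 2020; see Cheng et al., 2026, for normalized residual networks). The upper bound in the first line uses a form of peeling that loses only an additive constant per layer.

### 1.1 Mathematical Notations

**Vectors and matrices:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\operatorname{cond}A=\|A\|/\sigma_{\min}(A)$. We write $\operatorname{Norm}(z)=z/\|z\|$. The uniform distribution on the unit sphere $\mathbb S\subset\mathbb R^H$ is $\mu$.

**Constants:** $c,C>0$ depend only on $\kappa$ and may change between occurrences.

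**Complexity:** For independent $x_i\sim\nu$ and uniform signs $\epsilon_i$,
$$\mathcal R_N^\nu(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_{i=1}^N\epsilon_if(x_i).$$
Averaging over leave-one-out subsamples shows that this is nonincreasing in $N$.

## 2 Setting and Assumptions

A layer is a map $T(x)=\operatorname{Norm}(Wx+b)$ on $\mathbb S$, with $W$ invertible. We assume that
$$\|W\|+\|b\|\le\kappa\big(\sigma_{\min}(W)-\|b\|\big),\tag{3}$$
so the lengths of the vectors entering any one normalization differ by a factor of at most $\kappa$. Our class is
$$\mathcal F=\mathcal F_\kappa(H,D)=\{x\mapsto\langle u,T_D\circ\cdots\circ T_1(x)\rangle:\ \|u\|\le1,\ \text{each }T_\ell\text{ satisfies (3)}\}.$$

Scaling $(W,b)$ does not change $T$, so additional positive upper bounds on the hidden weight and bias norms do not change $\mathcal F$. On the zero-mean hyperplane of $\mathbb R^{H+1}$, LayerNorm equals $\sqrt{H+1}\operatorname{Norm}$. Our networks are therefore also LayerNorm networks of width $H+1$.

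### 2.1 Characterization of Layers

Put $\beta=(\kappa-1)/(\kappa+1)$. A layer is *simple* if it is either linear ($b=0$ and $\operatorname{cond}W\le\kappa$) or a shift ($W=I$ and $\|b\|\le\beta$). Simple layers satisfy (3), and our lower bounds use no others.

The *lift* of a layer is the positively homogeneous map $\hat T(y)=Wy+b\|y\|$. It satisfies $T\circ\operatorname{Norm}=\operatorname{Norm}\circ\,\hat T$. A map $\Phi$ has *cost* at most $D$ if it is a composition of at most $D$ lifts of simple layers. In that case $\langle u,\operatorname{Norm}\Phi(\cdot)\rangle\in\mathcal F$, after padding with identity layers. By homogeneity we may replace the input $x\sim\mu$ by $y\sim\mathcal N(0,I_H)$.

We use two building blocks:

1. An invertible linear map $A$ has cost at most $1+\log_\kappa\operatorname{cond}A$. To see this, split the diagonal factor of its singular value decomposition into equal powers.
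2. If $\|Ad\|\le\beta$, then $S_{A,d}(y)=y+d\|Ay\|$ consists of $A$, then the lifted shift with bias $Ad$, then $A^{-1}$.

For $H\ge8$ we write $y=(t,p,s,w)\in\mathbb R^3\times\mathbb R^{H-3}$, so $t$ and $p$ are the coordinates along $e_1$ and $e_2$. The vector $w$ begins with two blocks $\xi,\zeta\in\mathbb R^h$, where $h=\lfloor(H-3)/2\rfloor\ge H/4$.

## 3 Packing Normalization Networks

**Theorem 1.** *Let $\kappa>1$, $H\ge8$ and $D\ge C\log H$. There is a set $\mathcal P\subset\mathcal F$ of networks with simple layers such that $\log_2|\mathcal P|\ge\max\{4,cH^2D^2\}$ and, for all distinct $f,f'\in\mathcal P$,*
$$\mu\{f\ge\tfrac18,\ f'\le-\tfrac18\}\ge c.$$

The proof is in Appendix A. In outline, the first part of the network computes, to exponential accuracy, a scalar
$$v=\frac{p+\xi^{\mathsf T}\mathbf B(t,s)\zeta}{t},\qquad \mathbf B(t,s)=\sum_{\ell=1}^L\frac{B_\ell}{\sqrt{t^2+a_\ell s^2}},\qquad a_\ell=1+\frac\ell L,\tag{4}$$
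where $L\asymp D$ and the $h\times h$ matrices $B_\ell$ are parameters. Changing them by $C^{-L}$ produces a scalar $v'$ that, with constant probability, retains randomness at an exponentially small scale even given $v$. The second part of the network oscillates uniformly at that scale, and so turns this randomness into a constant probability of disagreement.

The packing obstructs every learning method, and not only uniform convergence.

**Corollary 2.** *Under the assumptions of Theorem 1, the sets $\{f>0\}$, $f\in\mathcal F$, have VC dimension at least $cH^2D^2$. Moreover, given $N\le cH^2D^2$ samples with $x\sim\mu$, $Y\in\{\pm1\}$ and $\mathbb E[Y|x]=f(x)$, every estimator satisfies $\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2_{L^2(\mu)}\ge c$.*

*Proof.* A class of VC dimension $V$ contains at most $e(V+1)(2e/\tau)^V$ sets whose pairwise symmetric differences have measure at least $\tau$ (Haussler, 1995). This gives the first claim. For the second, the labels carry at most $N$ bits. By Fano's inequality, a uniformly chosen member of $\mathcal P$ is misidentified with probability at least $1-(N+1)/\log_2|\mathcal P|\ge1/2$. Distinct members have $L^2(\mu)$ distance at least $c$. ∎

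## 4 Rademacher Complexity Bounds

**Theorem 3.** *For all $\kappa>1$, all $H,D,N\ge1$ and every distribution $\nu$ on $\mathbb S$,*
$$\text{(a)}\ \ \mathcal R^\nu_N(\mathcal F)\le\frac{8\kappa^D(\sqrt H+2D)}{\sqrt N},\qquad\qquad\text{(b)}\ \ \mathcal R^\nu_N(\mathcal F)\le\frac{CHD}{\sqrt N}.$$

**Theorem 4.** *Let $\kappa>1$, $H\ge8$ and $N\ge1$. Then, even if only simple layers are allowed,*
$$\begin{aligned}\text{(a)}\ \ &\mathcal R^\mu_N(\mathcal F)\ge c\min\{1,\ \kappa^D\sqrt{H/N},\ H/\sqrt N\}&&\text{if }D\ge C,\\ \text{(b)}\ \ &\mathcal R^\mu_N(\mathcal F)\ge c\min\{1,\ HD/\sqrt N\}&&\text{if }D\ge C\log H.\end{aligned}$$

See Appendices B and C for the proofs. We always have $\mathcal R_N\le1$, and $\kappa^D\le\sqrt H$ implies $D\le C\sqrt H$. The two theorems therefore give (2), both for $\mu$ and for the worst distribution on $\mathbb S$. At intermediate depths the complexity lies between $c\min\{1,H/\sqrt N\}$ and $\min\{1,CH\log H/\sqrt N\}$.

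Thus normalization replaces the product of layer norms by the product of condition numbers. This exponential growth continues until it reaches $\sqrt H$, and beyond logarithmic depth the growth is linear. No fixed threshold $\kappa>1$ yields a depth-independent bound tending to zero with $N$. At $\kappa=1$, by contrast, every layer is orthogonal and (1) holds.

### 4.1 Standard Topologies

**Residual networks:** Suppose that all layers are simple. The orthogonal factor in the polar decomposition of a linear layer commutes with $\operatorname{Norm}$. We can push it through the later layers, conjugating them, and absorb it into $u$. After rescaling, each layer has one of the forms
$$\operatorname{Norm}(x+Vx),\ \ \|V\|\le\kappa-1,\qquad\text{or}\qquad\operatorname{Norm}(x+b),\ \ \|b\|\le\beta.\tag{5}$$
Our lower bounds therefore hold for post-norm residual networks with small affine branches.

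**Transformers:** Consider an encoder (Vaswani et al., 2017) acting on any number of tokens $x_i\in\mathbb S$. Each of its $D$ blocks performs
$$x_i\leftarrow\operatorname{Norm}\Big(x_i+\sum_j\pi_{ij}W_Vx_j\Big),\qquad x_i\leftarrow\operatorname{Norm}\big(x_i+W_2[W_1x_i+b_1]_++b_2\big).$$
Here $\pi_{i\cdot}$ is the softmax of $(\lambda\langle W_Qx_i,W_Kx_j\rangle)_j$ for a fixed $\lambda\in[0,1]$. The attention matrices are $H\times H$, and the feedforward width is $4H$. The output is $\langle u,x_1\rangle$ with $\|u\|\le1$. Let $\mathcal T_\omega$ be the class in which all matrices and biases have norm at most $\omega$.

**Corollary 5.** *Fix $0<\omega\le1/4$, and let constants depend only on $\omega$. Suppose that $H\ge8$ and $D\ge C\log H$. For every sequence length and every input distribution whose first token has law $\mu$,*
$$\mathcal R_N(\mathcal T_\omega)\asymp\min\{1,\ HD/\sqrt N\}.$$

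*Proof.* Set the attention matrices and $b_1$ to zero, and take
$$W_1=\tfrac{\omega}{\sqrt2}[I,-I,0,0]^{\mathsf T},\qquad W_2=\tfrac{\sqrt2}{\omega}[V,-V,0,0],\qquad b_2=b.$$
This realizes (5) with $\kappa=1+\omega^2/2$, so Theorem 4(b) gives the lower bound.

For the upper bound, every normalization receives a vector of length at least $1/2$, and softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. Each block is therefore $C$-Lipschitz in its parameters and tokens, with token errors measured by their largest Euclidean norm. There are $O(H^2D)$ parameters, so the argument of Appendix B.2 applies. ∎

## 5 Conclusions

For fixed conditioning, (2) is the optimal replacement for (1) on this class, and uniform inputs are already a worst case. Two questions remain open: the factor $\log H$ between the regimes, and the sharp dependence on $\kappa$ when $\kappa\to1$ with the depth. Our results concern the whole class, and do not say which of its functions training selects.

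## A Proof of Theorem 1 – Packing

### A.1 Computing the Features

**Lemma 6.** *Let $\|B_\ell\|\le1/2$ for all $\ell\le L$, and let $R\ge1$ and $0<\tau\le1/2$. There is a map $\mathcal E$ of cost at most $C(L+\log(R/\tau))$ such that, with $v$ as in (4),*
$$\|\mathcal E(y)-t(e_1+ve_2)\|\le\tau\qquad\text{whenever }t\ge1\text{ and }\|y\|\le R.$$

*Proof.* Put $\eta=\beta\tau/(20L^2R^3)$ and
$$Q_\ell^\pm=t^2+a_\ell s^2+\eta^2\big(\|w\|^2\pm2\xi^{\mathsf T}B_\ell\zeta\big).$$
Let $A_0=\operatorname{diag}(1,\eta^5,1,\eta I)$. Since $|2\xi^{\mathsf T}B_\ell\zeta|\le\|w\|^2/2$, there are matrices $A_\ell^\pm=K_\ell^\pm A_0$ with $\operatorname{cond}K_\ell^\pm\le2$ and
$$\|A_\ell^\pm y\|^2=Q_\ell^\pm+\eta^{10}p^2.$$

Apply the $2L$ maps $S_{A,d}$ with $A=A_\ell^\pm$ and $d=\pm e_2/(2\eta^2)$. They are allowed because $\|Ad\|=\eta^3/2\le\beta$. Between consecutive shifts the factors $A_0$ cancel, leaving a matrix of condition number at most 4. The total cost is therefore at most $C(L+\log(1/\eta))$.

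Only $p$ changes. As $Q_\ell^\pm\le2R^2$, its successive values satisfy $|p_{k+1}|\le(1+\eta^3)|p_k|+R/\eta^2$. Hence $|p_k|\le9LR/\eta^2$ throughout. Each step adds $\pm\sqrt{Q_\ell^\pm}/(2\eta^2)$ with an error of at most $\eta^3|p_k|/2$, and these errors total at most $9L^2R\eta$.

Both $\sqrt{Q_\ell^\pm}$ exceed $\sqrt{t^2+a_\ell s^2}\ge1$ by an amount between 0 and $2\eta R$. Consequently
$$\frac{\sqrt{Q_\ell^+}-\sqrt{Q_\ell^-}}{2\eta^2}=\frac{2\xi^{\mathsf T}B_\ell\zeta}{\sqrt{Q_\ell^+}+\sqrt{Q_\ell^-}}$$
is within $\eta R^3$ of $\xi^{\mathsf T}B_\ell\zeta/\sqrt{t^2+a_\ell s^2}$. The final value of $p$ is thus within $10L^2R^3\eta\le\tau/2$ of $tv$. To finish, multiply $(s,w)$ by $\tau/(2R)$. ∎

### A.2 Separating the Features

**Lemma 7.** *There are absolute constants $\chi_0,C>0$ such that, for all $L\ge1$ and $\alpha\in\mathbb R^L$, the function $F(\chi)=\sum_\ell\alpha_\ell(1+a_\ell\chi)^{-1/2}$ satisfies $|F|\ge C^{-L}\|\alpha\|_\infty$ on at least half of $[0,\chi_0]$.*

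*Proof.* Suppose that $n$ nodes in $[0,2]$ satisfy $|x_i-x_j|\ge|i-j|/(2n)$. The absolute coefficients of the $i$-th Lagrange basis polynomial then sum to at most
$$\frac{3^{n-1}(2n)^{n-1}}{(i-1)!\,(n-i)!}\le\frac{(12n)^{n-1}}{(n-1)!}\le33^n.\tag{6}$$

Assume $\|\alpha\|_\infty=1$. The Taylor coefficients of $F$ are $F_j=\binom{-1/2}{j}\sum_\ell\alpha_\ell a_\ell^j$, so $|F_j|\le L2^j$. Applying (6) to the nodes $a_\ell$ gives
$$1\le33^L\max_{j<L}\Big|\sum_\ell\alpha_\ell a_\ell^j\Big|.$$
Since $|\binom{-1/2}{j}|\ge1/(2j+1)$, some $j<L$ has $|F_j|\ge66^{-L}$. For $\chi_0\le1/4$, the polynomial $P(X)=\sum_{j<2L}F_j(\chi_0X)^j$ therefore has a coefficient of size at least $(\chi_0/66)^L$.

Suppose that $\{X\in[0,1]:|P(X)|\le\tau\}$ has measure at least $1/2$. Its quantiles supply $n=2L$ nodes with the spacing needed for (6). Interpolating at them bounds every coefficient of $P$ by $2L\cdot33^{2L}\tau$. This is impossible for $\tau=(\chi_0/C_1)^L$ with $C_1=3\cdot66\cdot33^2$. So $|P|>\tau$ on more than half of $[0,1]$.

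Finally, take $\chi_0=1/(16C_1)$. Then $|F(\chi_0X)-P(X)|\le2L(2\chi_0)^{2L}\le\tau/2$ on $[0,1]$. ∎

### A.3 A Uniform Oscillator

**Lemma 8.** *For $H\ge8$ and $0<\delta\le1/2$, there are a map $\mathcal O$ of cost at most $C\log(1/\delta)$ and sets $E_\pm\subset[-1,1]$ such that:*

1. *$|E_\pm\cap J|\ge c|J|$ for every interval $J\subset[-1,1]$ of length at least $\delta$;*
2. *if $v\in E_\pm$ and $\|y-(e_1+ve_2)\|\le\delta^C$, then $\pm\langle e_2,\operatorname{Norm}\mathcal O(y)\rangle\ge1/8$.*

*Proof.* **Polynomial maps:** Call a smooth map $G:\mathbb R^7\to\mathbb R^7$ *realizable* if, for every $H\ge8$, there is a map $\hat G$ on $\mathbb R^H$ with
$$\hat G(1,z,0)=(1,G(z),0),$$
whose cost and Lipschitz constant are bounded independently of $H$. Let $\mathcal C$ be the closure of the realizable maps under $C^2$ convergence on compact sets. It is closed under composition. Affine bijections are realizable, so $\mathcal C$ contains all affine maps.

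Let $A$ be diagonal, with entry $\eta$ at $z_1$, entries $\eta^3$ at $z_2,\dots,z_7$, and 1 elsewhere. Let $d$ be $2\eta^{-2}$ times the unit vector along $z_2$. For small $\eta$ we have $\|Ad\|=2\eta\le\beta$. The map $S_{A,d}$, followed by an affine translation of $z$, realizes
$$z_2\leftarrow z_2+2\eta^{-2}\Big(\sqrt{1+\eta^2z_1^2+\eta^6\textstyle\sum_{j\ge2}z_j^2}-1\Big).$$
As $\eta\to0$, this converges in $C^2$ on compact sets to $z_2\leftarrow z_2+z_1^2$. By linear conjugation and composition, $\mathcal C$ contains every map that adds to one coordinate a quadratic polynomial in the others.

Set $z_3,\dots,z_7$ to zero, and then compute in turn
$$z_3=z_1^2-z_2^2,\quad z_4=2z_1z_2,\quad z_5=2-z_1^2-z_2^2,\quad z_6=z_3z_5,\quad z_7=z_4z_5.$$
Output $(z_6,z_7,0,\dots,0)$. Writing $Z=z_1+iz_2$, we conclude that $G_0(z)=(Z^2(2-|Z|^2),0)$ belongs to $\mathcal C$.

**Expansion and distortion:** Put $\lambda_0=10^{-3}$, and introduce the coordinates
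$$Z=(1+\lambda_0\varrho)e^{i\vartheta},\qquad q=(\varrho,z_3,\dots,z_7)$$
on the tube $\|q\|\le1$, with $\vartheta$ lifted to $\mathbb R$. The map $G_0$ doubles $\vartheta$ and sends $q$ to $(-\lambda_0\varrho^2(2+\lambda_0\varrho)^2,0)$. We may therefore fix a realizable $G$ that, on the tube, has the form
$$G(\vartheta,q)=(2\vartheta,0)+U(\vartheta,q),$$
where $U$ and its first two derivatives have norm at most $1/10$. In particular, $G$ maps the tube into itself.

Call a curve $\gamma=(\vartheta,q)$ in the tube *regular* if
$$\vartheta'>0,\qquad\|q'\|\le\vartheta',\qquad\|\gamma''\|\le K(\vartheta')^2.$$
The curve $\gamma_0$ given by $z=(1,\lambda_0v/2,0,\dots,0)$, $|v|\le1$, is regular for some absolute $K\ge1$. If $\gamma$ is regular, then so is $\tilde\gamma=G\circ\gamma$. Indeed $\|\gamma'\|\le\sqrt2\,\vartheta'$, and the chain rule gives
$$\tilde\vartheta'\ge1.8\vartheta',\qquad\|\tilde q'\|\le0.15\vartheta',\qquad\|\tilde\gamma''\|\le(2.1K+0.2)(\vartheta')^2\le K(\tilde\vartheta')^2.$$

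Let $\vartheta_k$ be the angle of $G^k\circ\gamma_0$, and put $E_\pm=\{\pm\cos\vartheta_k\ge1/2\}$. Call an interval on which $\vartheta_k$ increases by $2\pi$ a *turn*. As $|(\log\vartheta_k')'|\le K\vartheta_k'$, the speed $\vartheta_k'$ varies by a factor of at most $e^{2\pi K}$ on a turn. Each of $E_\pm$ therefore fills at least a fraction $e^{-2\pi K}/3$ of every turn.

Since $\vartheta_k'\ge c\,1.8^k$, some $k\le C\log(1/\delta)$ makes all turns shorter than $\delta/2$. Consecutive turns then cover at least half of any interval of length at least $\delta$. This proves claim 1.

**Readout:** Let $\mathcal O$ first realize an affine bijection of $\mathbb R^7$ sending $(v,0,\dots,0)$ to $\gamma_0(v)$, and then apply $\hat G^k$. Its cost is at most $C(k+1)$ and its Lipschitz constant is at most $C^{k+1}$.

The vector $\mathcal O(e_1+ve_2)$ has norm in $[1,2]$, and its $e_2$ coordinate is $(1+\lambda_0\varrho)\cos\vartheta_k(v)$. On $E_\pm$, the normalized coordinate therefore has the required sign and size at least $0.24$. Taking the exponent in claim 2 large enough, an input error $\delta^C$ changes $\mathcal O$ by at most $1/20$. It then changes the normalized vector by at most $1/10$, which proves claim 2. ∎

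### A.4 Assembling the Networks

Put $r_0=1/(100\sqrt L)$. By volume comparison, the ball of radius $r_0$ in $\mathbb R^{Lh^2}$ contains $2^{L^2h^2}$ tuples $(B_1,\dots,B_L)$ at pairwise distance at least $2^{-L}r_0$. Fix two of them, mark the second with primes, and let $y\sim\mathcal N(0,I_H)$.

**Conditioning on $t,s$:** Write $\Delta_\ell=B_\ell-B'_\ell$. Some $k$ has $\|\Delta_k\|_F\ge2^{-L}/(100L)$. Apply Lemma 7 with $\alpha_\ell=\langle\Delta_\ell,\Delta_k\rangle/\|\Delta_k\|_F$, noting that
$$\|\mathbf B-\mathbf B'\|_F\ge|F(s^2/t^2)|/t.$$
Given $t\in[1,2]$, the density of $s^2/t^2$ is bounded below on $(0,\chi_0]$. Thus, for $\delta=C^{-L}$ with $C$ large enough, with probability at least $c$ we have
$$1\le t\le2,\qquad\|\mathbf B-\mathbf B'\|_F\ge8\delta.$$

**Conditioning on $\zeta$:** Fix such $t,s$, and put $m=\mathbf B\zeta$ and $m'=\mathbf B'\zeta$. Both have expected squared norm at most $Lr_0^2=10^{-4}$. Also, $X=\|m-m'\|^2$ satisfies $\mathbb EX\ge64\delta^2$ and $\mathbb EX^2\le3(\mathbb EX)^2$. The Markov and Paley–Zygmund inequalities give, with probability at least $3/16-2/100$,
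$$\|m\|,\|m'\|\le1/10,\qquad\|m-m'\|\ge4\delta.$$

**Using $p,\xi$:** Fix such $\zeta$. Now $v=(p+\langle\xi,m\rangle)/t$ and $v'=(p+\langle\xi,m'\rangle)/t$ are jointly Gaussian and centered, with $\operatorname{Var}v\in[1/4,2]$. Given $v$, the law of $v'$ is $\mathcal N(av,\sigma^2)$, where $|a|\le1.01$ and
$$\sigma^2=\frac{\|m-m'\|^2+\|m\|^2\|m'\|^2-\langle m,m'\rangle^2}{t^2(1+\|m\|^2)}\in[\delta^2,\ 1/16].$$

Use Lemma 8 with this $\delta$. We have $v\in E_+\cap[-1/2,1/2]$ with probability at least $c$. For each such $v$, the interval $[av-\sigma,av+\sigma]$ lies in $[-1,1]$, and the conditional density of $v'$ is at least $c/\sigma$ there. Hence $v'\in E_-$ with conditional probability at least $c$. Altogether, for some $c_1>0$ depending only on $\kappa$,
$$\Pr\{t\ge1,\ v\in E_+,\ v'\in E_-\}\ge c_1.$$

Take $R=\sqrt{2H/c_1}$, so that $\Pr\{\|y\|>R\}\le c_1/2$. For each tuple, take $\mathcal E$ from Lemma 6 with $\tau$ equal to the tolerance $\delta^C$ of Lemma 8, and define
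$$f=\langle e_2,\operatorname{Norm}(\mathcal O\circ\mathcal E)\rangle.$$
By the two lemmas and the homogeneity of $\mathcal O$, we have $f\ge1/8$ and $f'\le-1/8$ with probability at least $c_1/2$.

The cost is at most $C(L+\log H)$. If $D\ge C\log H$ with $C$ large enough, we may therefore choose an integer $L\ge\max\{1,cD\}$. The resulting set has $\log_2|\mathcal P|=L^2h^2$. ∎

## B Proof of Theorem 3 – Upper Bounds

### B.1 Peeling with Additive Loss

Scale each layer so that $\|W\|+\|b\|=1$. Put $y_0=x$, $y_\ell=\hat T_\ell(y_{\ell-1})$ and $r_\ell=\|y_\ell\|$. Then $r_\ell\in[\kappa^{-\ell},1]$ and $f=\langle u,y_D\rangle/r_D$. By induction, there are a matrix $M$ and vectors $d_j$, independent of $x$, such that
$$y_\ell=Mx+\sum_{j<\ell}d_jr_j,\qquad\|M\|+\sum_{j<\ell}\|d_j\|\le1.\tag{7}$$

Fix $x_1,\dots,x_N$, and identify functions with their vectors of values. For $V\subset\mathbb R^N$, put
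$$Z(V)=N^{-1/2}\sup_{v\in V}\langle\epsilon,v\rangle,\qquad\mathsf m(V)=\mathbb EZ(V).$$
We use three standard facts:

1. Taking coordinatewise absolute values does not increase $\mathsf m$ (the contraction principle; Ledoux & Talagrand, 1991).
2. $\operatorname{Var}Z(V)\le2\sup_{v\in V}\|v\|^2/N$ (the Efron–Stein inequality).
3. Applying a $\Lambda$-Lipschitz function of two variables coordinatewise to pairs in $V_1\times V_2$ gives a set with $\mathsf m\le\sqrt2\Lambda(\mathsf m(V_1)+\mathsf m(V_2))$ (Maurer, 2016).

Define
$$\|v\|_*^2=\frac{\|v\|^2}H+\frac1N\sum_i\langle v,x_i\rangle^2,\qquad\mathcal L=\{\langle v,\cdot\rangle:\|v\|_*\le\sqrt\pi\}.$$
Then $\mathsf m(\mathcal L)\le\sqrt{\pi H}$. Let $\mathcal G_\ell$ consist of the functions $r_j$, $j\le\ell$, over all networks. Let $\mathcal K_\ell$ be the convex hull of $\mathcal L\cup\mathcal G_\ell\cup-\mathcal G_\ell$.

The variable $Z(\mathcal K_\ell)$ is a maximum of three variables, whose variances sum to at most $2\pi+4<16$ by fact 2. Thus
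$$\mathsf m(\mathcal K_\ell)\le\max\{\sqrt{\pi H},\ \mathsf m(\mathcal G_\ell)\}+4.\tag{8}$$

Let $g\sim\mathcal N(0,I_H)$ and $k\le\ell+1$. By (7), the function $\langle g,y_k\rangle$ lies in $\lambda(g)\mathcal K_\ell$, where
$$\lambda(g)=\|M^{\mathsf T}g\|_*/\sqrt\pi+\sum_j|\langle g,d_j\rangle|.$$
Since $\mathbb E\|M^{\mathsf T}g\|_*^2\le2\|M\|^2$, we have $\mathbb E\lambda(g)\le\sqrt{2/\pi}$. Also $r_k=\sqrt{\pi/2}\,\mathbb E_g|\langle g,y_k\rangle|$ and $0\in\mathcal K_\ell$. For every sign vector, it follows that
$$\langle\epsilon,r_k\rangle\le\sup_{v\in\mathcal K_\ell}\langle\epsilon,|v|\rangle.$$
Fact 1 now gives $\mathsf m(\mathcal G_{\ell+1})\le\mathsf m(\mathcal K_\ell)$. Starting from $\mathsf m(\mathcal G_0)=0$ and using (8), we obtain
$$\mathsf m(\mathcal G_D)\le\mathsf m(\mathcal K_{D-1})\le\sqrt{\pi H}+4D.$$

By (7) and $\|M^{\mathsf T}u\|_*\le\sqrt2\|M\|$, the numerator $\langle u,y_D\rangle$ lies in $\mathcal K_{D-1}$. The map $(a,r)\mapsto a/r$ is $\sqrt2\kappa^D$-Lipschitz on the convex set $\{|a|\le r,\ r\ge\kappa^{-D}\}$. Fact 3 gives $\sqrt N\,\mathcal R_N^\nu\le4\kappa^D(\sqrt{\pi H}+4D)$, which proves (a). ∎

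### B.2 Parameter Covering

With the same scaling, the parameters lie in the unit ball of a normed space of dimension $P\le3H^2D$. The norm is the maximum of $\|u\|$ and all $\|W_\ell\|+\|b_\ell\|$. The parameter set therefore has a $\delta$-net of at most $(3/\delta)^P$ of its own points.

Normalization is $\kappa$-Lipschitz on $\{\|z\|\ge1/\kappa\}$. A parameter change of size $\delta$ thus changes $f$ by at most $(D+1)\kappa^D\delta$. The covering numbers of $\mathcal F$ in the supremum norm consequently satisfy
$$\log\mathcal N(\tau)\le CH^2D\big(D+\log(1/\tau)\big).$$
Dudley's bound $\mathcal R_N^\nu\le CN^{-1/2}\int_0^1\sqrt{\log\mathcal N(\tau)}\,d\tau$ proves (b). ∎

## C Proof of Theorem 4 – Lower Bounds

### C.1 The Exponential Regime

As $\mathcal R_N$ is nonincreasing, we may assume $N\ge H$.

**The networks:** For $\|B\|\le1/2$, choose $A_B$ with $\|A_By\|^2=\|y\|^2+2\xi^{\mathsf T}B\zeta$. Then $\operatorname{cond}A_B\le\sqrt3$ and $\|A_Be_2\|=1$. Put $\beta'=\beta/\sqrt{1+\beta^2}$. Apply $S_{A_B,\beta e_2}$, then $S_{I,-\beta'e_2}$, and then multiply the coordinate $p$ by
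$$\Gamma=\min\{\kappa^{D-C_0},\ \sqrt H,\ \sqrt{N/H}\}.$$
For a suitable constant $C_0$ and all $D\ge C_0$, we have $\Gamma\ge1$ and the cost is at most $D$.

Write $n=\|y-pe_2\|$ and $q=\xi^{\mathsf T}B\zeta$. With readout $e_2$, the output is
$$f_B(y)=\varphi\Big(\frac\Gamma n\,\psi\big(p+\beta\sqrt{n^2+p^2+2q}\big)\Big),\tag{9}$$
where $\varphi(a)=a/\sqrt{1+a^2}$ and $\psi(a)=a-\beta'\sqrt{a^2+n^2}$. We have $1-\beta\le\psi'\le2$ and $\psi(\beta n)=0$. So $f_B(y)$ is increasing in $q$, and the argument of $\varphi$ in (9) has size at most
$$\frac{2\Gamma}n\Big(|p|+\frac{p^2+2|q|}n\Big).\tag{10}$$

**Choosing $B$:** We use a projected Hebbian rule. Let $\Pi$ be the Frobenius projection onto $\{\|B\|\le1/2\}$. Given Gaussian inputs $y_i$ and signs $\epsilon_i$, take
$$B=\Pi\Big(\lambda\sum_i\epsilon_i\xi_i\zeta_i^{\mathsf T}\Big),\qquad\lambda=\frac{c_2}{\sqrt{HN}},$$
with $c_2>0$ small. Write $y=y_1$, and put
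$$G=\sum_{i\ge2}\epsilon_i\xi_i\zeta_i^{\mathsf T},\qquad B^\pm=\Pi(\lambda G\pm\lambda\xi\zeta^{\mathsf T}),\qquad q^\pm=\xi^{\mathsf T}B^\pm\zeta.$$
By exchangeability,
$$\mathcal R_N^\mu(\mathcal F)\ge\mathbb E\,\epsilon_1f_B(y)=\tfrac12\mathbb E\big[f_{B^+}(y)-f_{B^-}(y)\big].$$
Projection onto a convex set is a monotone operator. Hence $q^+\ge q^-$, and the last integrand is never negative.

**A good event:** The matrix $G$ has the law of $X^{\mathsf T}Y$ for independent $(N-1)\times h$ Gaussian matrices. An $a\times b$ Gaussian matrix has expected norm at most $\sqrt a+\sqrt b$. Conditioning on $Y$ therefore gives $\mathbb E\|G\|\le2\sqrt h(\sqrt N+\sqrt h)$. Also $\mathbb E(\xi^{\mathsf T}G\zeta)^2\le Nh^2$.

By Markov's inequality and the $\chi^2$ lower tail bound, with probability at least $1/2$ we have
$$\|G\|\le C\sqrt{HN},\quad|\xi^{\mathsf T}G\zeta|\le CH\sqrt N,\quad|p|\le C,\quad n,\|\xi\|,\|\zeta\|\in[\sqrt H/C,\ C\sqrt H].$$
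For $c_2$ small enough, neither projection is active on this event. Therefore
$$q^+-q^-=2\lambda\|\xi\|^2\|\zeta\|^2\ge cH\sqrt{H/N},\qquad|q^\pm|\le C\big(\sqrt H+H\sqrt{H/N}\big).$$

By (10) and the choice of $\Gamma$, both arguments of $\varphi$ are bounded by $C$. They differ by at least $c\Gamma(q^+-q^-)/H\ge c\Gamma\sqrt{H/N}$. Since $\varphi'$ is bounded below on bounded intervals, $\mathcal R_N^\mu(\mathcal F)\ge c\Gamma\sqrt{H/N}$. This proves (a). ∎

### C.2 The Deep Regime

We use Sudakov minoration for Bernoulli processes (Talagrand, 2014). If $M$ vectors $v_k\in[-1,1]^N$ have pairwise Euclidean distance at least $a$, then
$$\mathbb E\max_k\langle\epsilon,v_k\rangle\ge c\min\{a\sqrt{\log M},\ a^2\}.$$

Let $c_0$ be the probability bound in Theorem 1. As $\mathcal R_N$ is nonincreasing, we may assume $N\ge32/c_0$. Keep $M=\min\{|\mathcal P|,\lfloor e^{c_0N/32}\rfloor\}$ members of $\mathcal P$.

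By Chernoff's bound, a given pair differs by at least $1/4$ on at least $c_0N/2$ sample points, except with probability $e^{-c_0N/8}$. With probability at least $1/2$ this holds for all pairs, and we may then take $a=c\sqrt N$. On the remaining samples the conditional Rademacher average is nonnegative. Hence
$$\mathcal R_N^\mu(\mathcal F)\ge c\min\Big\{1,\sqrt{\tfrac{\log M}N}\Big\}\ge c\min\Big\{1,\frac{HD}{\sqrt N}\Big\},$$
which proves (b). ∎
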